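# The Minimum Alphabet and Rank for Optimal Differentially Private Release of Counting Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many distinct symbols a source must be able to transmit so that a count with $M$ possible values is released, under $(\epsilon,\delta)$-differential privacy, with the minimum worst-case probability of error. We first require the transmitted symbol itself to be private. For all $\epsilon>0$ and $\delta\in[0,1)$, an explicit scalar recursion gives the answer, exactly for even $M$ and to within one symbol for odd $M$. Under pure privacy the answer undergoes a phase transition. It is at most four when $\epsilon\le 2/M^2$, and logarithmic in $M$ when $\epsilon$ is of order $1/M$. At $\epsilon=2\theta\ln M/M$, it is asymptotic to $2(1-\theta)M^\theta\ln M$ for $\theta<1$, and to $(1-1/\theta)M$ for $\theta>1$.

We then require only the end-to-end mapping to be private. Under pure privacy, we show that this saves less than half of the symbols, by proving a lower bound on the rank of every optimal mechanism. For small $\epsilon$ and sufficiently large $M$, the largest rank deficiency of an optimal mechanism is $\frac2\epsilon\ln\frac1\epsilon+O(\frac1\epsilon)$. For $\epsilon\ge\ln2$, all optimal mechanisms are invertible.

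## I. Introduction

Differential privacy (DP) [1] limits what a released statistic reveals about any one record. A strongly private release carries little information, so one may hope to deliver it with far fewer channel symbols than the statistic has values. The opposing requirement is that every value must still be reproduced with the best possible probability. This paper quantifies the outcome for counting queries whose release is consistent [2], i.e., lies in the range of the query.

The optimal release of a count has been studied in several works. In [3], the geometric mechanism is shown to be optimal, after remapping, for a large class of Bayesian users. The authors in [4] find an optimal purely private mechanism among those with a constant diagonal. Rassouli and Varasteh [5] obtain the minimum worst-case error probability under $(\epsilon,\delta)$-DP, and ask when it remains achievable through a fixed channel. They prove that all optimizers are invertible if the optimal success probability exceeds $1/2$, and in some cases with $M\le4$. They also exhibit one singular optimizer, with $M=5$ and two proportional columns. Extreme points of polytopes of private mechanisms are studied in [6], [7]. Exact optimality with a small alphabet is pursued in [8] for a different task, locally private distribution estimation, where the goal is an alphabet as small as the input alphabet.

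The example in [5] raises a question that, to our knowledge, has not been considered: *how singular can an optimal mechanism be, and how few symbols suffice to implement one?* The trace of an optimal mechanism is a lower bound on both quantities. We show that this bound can be exponentially smaller than the truth.

We consider two models. In the first, the transmitted symbol must be private, as is appropriate when the link can be observed. We construct a scheme that merges consecutive counts into blocks, and prove a converse against all encoders and randomized decoders (Theorem 1). The second is the model of [5], where only the cascade must be private. There, for $\delta=0$, we determine the least rank and the least alphabet within a factor of two for all $M$ and $\epsilon$, and to first order above the phase transition (Theorem 2).

Three ideas come from [5]: propagating active constraints toward the middle row, obtaining singularity from proportional columns, and differencing rows to obtain diagonal dominance, which is done there for $M=4$.

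**Notation.** Bold capitals denote matrices. The $i$-th rows of $\mathbf P$ and of the identity matrix are $\mathbf p_i$ and $\mathbf i_i$. We write $[a:b]\triangleq\{a,\ldots,b\}$ and $(x)^+\triangleq\max\{x,0\}$. The smallest diagonal entry of $\mathbf P$ is $\gamma(\mathbf P)$. For a set $\mathcal U$ of columns of $\mathbf Q$, the sum of row $i$ over $\mathcal U$ is $Q_i(\mathcal U)$. The *mirror image* of a statement is obtained by replacing every input and output value $j$ with $M+1-j$, which leaves our problems unchanged.

## II. Preliminaries

### A. Differential privacy

Fix $M\ge2$, $\epsilon>0$ and $\delta\in[0,1)$, and let
$$k\triangleq e^\epsilon,\qquad q\triangleq e^{-\epsilon},\qquad h\triangleq\lfloor M/2\rfloor .$$
A stochastic matrix $\mathbf Q$ with rows indexed by the counts $[1:M]$ is *private* if $Q_i(\mathcal U)\le kQ_{i'}(\mathcal U)+\delta$ for all $\mathcal U$ and all $|i-i'|=1$. Privacy is preserved under right multiplication by a stochastic matrix.

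### B. Optimal release of a count

The worst-case error probability of an $M\times M$ mechanism $\mathbf P$ is $1-\gamma(\mathbf P)$. By [5, Theorem 1], the maximum of $\gamma(\mathbf P)$ over private $\mathbf P$ is
$$\gamma^*=\delta+\alpha,\qquad \alpha\triangleq\frac{(1-\delta)(1-q)}{(1+q)(1-\tau)},\qquad 
\tau\triangleq\begin{cases}q^h,&M\text{ even},\\[2pt] \dfrac{2q^{h+1}}{1+q},&M\text{ odd}.\end{cases}\tag{1}$$
Here $\alpha$ is the quantity $(1-\delta)\alpha_M(\epsilon)$ of [5]. Note that $q^{h+1}<\tau\le q^{M/2}\le q^h$. The set of maximizers is denoted by $\mathcal P_{\rm opt}$.

Define
$$\rho\triangleq\frac{\alpha}{\gamma^*},\qquad u_i\triangleq1-\tau k^i,\qquad F_i\triangleq\delta+\alpha\frac{1-q^i}{1-q},\qquad \beta_i\triangleq\alpha(1+q)q^iu_i .$$
Then $F_1=\gamma^*$, and substitution of (1) gives
$$F_{i+1}=\gamma^*+q(F_i-\delta),\tag{2}$$
$$q(F_{m-1}-\delta)+\gamma^*+q(F_{M-m}-\delta)=1,\qquad m\in\{h+1,M-h\},\tag{3}$$
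$$1-q-q^2\delta-(1-q^2)F_i=\beta_i-q\delta.\tag{4}$$

## III. Problem statement

A *scheme with $s$ symbols* is a pair of stochastic matrices: an $M\times s$ encoder $\mathbf E=[e_{i,\sigma}]$, and an $s\times M$ matrix $\mathbf T=[t_{\sigma,j}]$ that maps the symbol to the released count. The two share no randomness. The scheme is *lossless* if $\mathbf{ET}\in\mathcal P_{\rm opt}$. We study three quantities:

- $s^*$, the least $s$ for which a lossless scheme with private $\mathbf E$ exists;
- $s_0^*$, the least $s$ for which any lossless scheme exists;
- $r^*$, the least rank of a member of $\mathcal P_{\rm opt}$.

From the definitions,
$$r^*\le s_0^*\le s^*\le M.$$
The eigenvalues of a stochastic matrix lie in the unit disc, so its rank is at least its trace. This gives the baseline $r^*\ge M\gamma^*$.

## IV. Optimal solutions

**Definition 1.** A block $[a:b]\subseteq[1:h]$ is *admissible* if
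$$k^b-k^a\le\rho\,(1-\tau k^a),\tag{5}$$
$$k^b-k^a\le\rho\,(k^b-k).\tag{6}$$

Summing a geometric series shows that (6) is equivalent to
$$\gamma^*\sum_{j=a}^bk^{j-b}\le F_b.\tag{7}$$
Conditions (5) and (6) can also be written as $k^b\le\phi(k^a)$ and $k^b\le\psi(k^a)$, where
$$\phi(x)\triangleq\rho+(1-\rho\tau)x,\qquad \psi(x)\triangleq\frac{x-\rho k}{1-\rho}.$$
When $\delta=0$, condition (6) always holds, and we set $\psi\equiv\infty$.

Singletons are admissible. Since $\phi$ and $\psi$ are nondecreasing, so is every sub-block of an admissible block. Hence the greedy partition of $[1:h]$ into admissible blocks has the fewest blocks. Its right endpoints are given by $g_0=0$ and
$$g_n=\min\Big\{h,\ \Big\lfloor\log_k\min\big\{\phi(k^{g_{n-1}+1}),\psi(k^{g_{n-1}+1})\big\}\Big\rfloor\Big\}.\tag{8}$$
Let $N$ be the first $n$ with $g_n=h$, and let
$$\nu\triangleq2N+\mathbb 1_{\{M\text{ is odd}\}}.$$

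**Lemma 1.** Let $\mathbf Q$ be private, with each column labeled by an element of $[1:M]$. Suppose that adding up the columns of each label yields $\mathbf P\in\mathcal P_{\rm opt}$. Then $p_{j,j}=\gamma^*$ for all $j$, and the following hold for every $i\in[1:h]$.

(a) $\sum_{j\le i}p_{i,j}=F_i$.

(b) A column $\omega$ satisfies $Q_i(\omega)\ge kQ_{i+1}(\omega)$ if its label is at most $i$, and $Q_i(\omega)\le kQ_{i+1}(\omega)$ otherwise.

(c) If all labels in $\mathcal U$ exceed $i$, then $Q_i(\mathcal U)-qQ_{i+1}(\mathcal U)\le\beta_i$.

*Proof.* See Appendix A. The diagonal entries and part (a) are from [5]. ∎

**Theorem 1.** The following statements hold.

1. There is a lossless scheme with $\nu$ symbols and a private encoder.
2. Every lossless scheme with a private encoder has at least $2N$ symbols. Hence $s^*=\nu$ for even $M$, and $s^*\in\{\nu-1,\nu\}$ for odd $M$.
3. Group the columns of a matrix into classes of mutually proportional columns. For every $M$, the least number of classes over $\mathcal P_{\rm opt}$ is exactly $\nu$.

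*Proof.* We first give the construction, and then the converse.

**The scheme.** The symbols are the $N$ greedy blocks, their mirror images and, for odd $M$, the block $\{h+1\}$. A greedy block $\mathcal B$ is decoded to $j\in\mathcal B$ with probability $k^j/\sum_{l\in\mathcal B}k^l$. Mirrored blocks are decoded by the mirrored rule, and the middle block is decoded to $h+1$.

Fix $i\in[1:h]$, and let $[a:b]$ be its block. Split the symbols into three groups:

- $\mathcal X_i$ consists of the blocks contained in $[1:i]$;
- $\mathcal Y_i$ consists of $[a:b]$ if $i<b$, and is empty if $i=b$;
- $\mathcal Z_i$ consists of all the other blocks.

We prescribe their masses in row $i$ as
$$(X_i,Y_i)\triangleq\begin{cases}\Big(F_i-\gamma^*\sum_{j=a}^ik^{j-i},\ \ \gamma^*\sum_{j=a}^bk^{j-i}\Big),&i<b,\\[2pt](F_i,\ 0),&i=b,\end{cases}$$
and $Z_i\triangleq1-X_i-Y_i$. The masses of the same groups in row $i+1$ are prescribed as
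$$X_i'\triangleq q(X_i-\delta),\qquad Y_i'\triangleq qY_i,\qquad Z_i'\triangleq1-X_i'-Y_i'.$$

These masses are nonnegative. If $i=b$, then $X_i'>0$. If $i<b$, then (2) gives $X_i'=F_{i+1}-\gamma^*\sum_{j=a}^{i+1}k^{j-i-1}$, which is nonnegative by (7) for $[a:i+1]$. Hence $X_i\ge X_i'\ge0$, and so $Z_i\le Z_i'$. Next, in both cases,
$$X_i+Y_i=F_i+\gamma^*\frac{k^{b-i}-1}{1-q}.$$
By (4), and by (5) for $[i:b]$,
$$Z_i-qZ_i'=\gamma^*(1+q)q^i\big[\rho u_i-(k^b-k^i)\big]-q\delta\ge-q\delta .$$
Substituting $Z_i'=1-q+q\delta+qZ_i$ gives $(k-q)Z_i\ge(1-q)(1-\delta)$. Altogether,
$$0<Z_i\le Z_i'\le kZ_i+\delta.\tag{9}$$

The encoder is defined by three rules, applied in order, each together with its mirror image.

- (E1) For a greedy block $\mathcal B$ and $i\in\mathcal B$, set $e_{i,\mathcal B}=\gamma^*\sum_{j\in\mathcal B}k^{j-i}$. For odd $M$, set $e_{h+1,\{h+1\}}=\gamma^*$.
- (E2) For $i=1,\ldots,h$ and $\mathcal B\in\mathcal X_i$, set $e_{i+1,\mathcal B}=(X_i'/X_i)\,e_{i,\mathcal B}$, with $0/0\triangleq0$.
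- (E3) For $i=M-h-1,\ldots,1$ and $\mathcal B\in\mathcal Z_i$, set $e_{i,\mathcal B}=(Z_i/Z_i')\,e_{i+1,\mathcal B}$.

Every entry is assigned exactly once.

**The encoder is stochastic.** For $i\in[a:b]$, the blocks preceding $[a:b]$ have mass $F_i-\gamma^*\sum_{j=a}^ik^{j-i}$ in row $i$. This is true at $i=1$, and it passes from $i$ to $i+1$ by (E1), (E2) and (2). Thus $\mathcal X_i$ and $\mathcal Y_i$ have their prescribed masses in rows $i$ and $i+1$.

The middle rows then sum to one by (3). If row $i+1$ sums to one, $\mathcal Z_i$ has mass $Z_i'$ there. Rule (E3) gives it mass $Z_i$ in row $i$, so row $i$ also sums to one.

**Proof of statement 1.** Within each of the three groups, rows $i$ and $i+1$ are proportional. For $\mathcal Z_h$ with $M$ even, this follows from the mirror image of (E2). Therefore, by (9),
$$\sum_\sigma(e_{i,\sigma}-ke_{i+1,\sigma})^+=X_i-kX_i'=\delta,\qquad 
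\sum_\sigma(e_{i+1,\sigma}-ke_{i,\sigma})^+=(Z_i'-kZ_i)^+\le\delta .$$
The other pairs of adjacent rows are mirror images of these, so $\mathbf E$ is private. By (E1), every diagonal entry of $\mathbf{ET}$ equals $\gamma^*$.

**Structure of an arbitrary scheme.** Now let $(\mathbf E,\mathbf T)$ be any lossless scheme with $\mathbf E$ private, and let $\mathbf P=\mathbf{ET}$. Let $a_\sigma$ and $b_\sigma$ be the smallest and largest $j$ with $t_{\sigma,j}>0$. Apply Lemma 1 to the private matrix with entries $e_{i,\sigma}t_{\sigma,j}$, where column $(\sigma,j)$ has label $j$. Part (b), for the columns $(\sigma,a_\sigma)$ and $(\sigma,b_\sigma)$, gives
$$e_{i,\sigma}=ke_{i+1,\sigma}\qquad\text{if } a_\sigma\le i<b_\sigma\text{ and }i\le h.\tag{10}$$
Let $f_{\sigma,j}\triangleq e_{j,\sigma}t_{\sigma,j}/\gamma^*$, so that $\sum_\sigma f_{\sigma,j}=1$. If $a_\sigma\le i<j\le h+1$, then (10) gives $e_{i,\sigma}t_{\sigma,j}=\gamma^*k^{j-i}f_{\sigma,j}$. Applying part (c) to these columns yields
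$$(1-q)\sum_{\sigma:\,a_\sigma\le i}\ \sum_{j=i+1}^{h+1}k^jf_{\sigma,j}\le\rho u_i,\qquad i\in[1:h].\tag{11}$$

Classify the symbols by the two conditions $a_\sigma\le h$ and $b_\sigma\ge M+1-h$. A symbol is *left* if only the first holds, *right* if only the second holds, *crossing* if both hold, and *central* if neither holds. Define
$$W\triangleq\sum_{\sigma\text{ crossing}}\ \sum_{j\le h}k^jf_{\sigma,j}.$$

Suppose $M$ is even and $\sigma$ is crossing. By (10) and its mirror image, $e_{h,\sigma}=ke_{h+1,\sigma}=k^2e_{h,\sigma}$, so $e_{h,\sigma}=0$. Then (10) gives $W=0$.

Suppose $M$ is odd. The same two relations give $e_{h+2,\sigma}=e_{h,\sigma}$ for crossing $\sigma$. Hence $e_{h+2,\sigma}t_{\sigma,j}=\gamma^*k^{j-h}f_{\sigma,j}$ for $j\le h$. The mirror image of part (c) at $i=h$ gives $(1-q)W\le\rho u_h=\rho\frac{1-q}{1+q}$. Thus, for either parity,
$$W\le\rho\le1.\tag{12}$$

For odd $M$, a central symbol exists. Indeed, (11) at $i=h$ shows that
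$$\sum_{\sigma:\,a_\sigma\le h}f_{\sigma,h+1}\le \frac{q^{h+1}}{1+q}<\frac12,$$
and the mirror image of this bound holds as well.

**Counting the left symbols.** Let $L$ be their number. Set $\eta=0$ if $W=0$, and $\eta=1$ otherwise. We show that
$$L\ge N-\eta.\tag{13}$$

By (12), crossing symbols contribute at most $q^j<1$ to $\sum_\sigma f_{\sigma,j}$ for $j\le h$. So the intervals $[a_\sigma:b_\sigma]$ of the left symbols cover $[1:h]$. Sort their endpoints separately, as $1=a_{(1)}\le\cdots\le a_{(L)}$ and $b_{(1)}\le\cdots\le b_{(L)}$. Put $c_0=d_0=0$, $c_L=h$, and
$$c_n\triangleq a_{(n+1)}-1\quad(1\le n<L),\qquad d_n\triangleq\min\{b_{(n)},h\}\quad(1\le n\le L).$$
We have $c_n\le d_n$. Otherwise, $n$ of the intervals end before $c_n$, while at most $n$ start at or before $c_n$, and so $c_n$ is not covered.

We first bound $d_n$. Suppose $d_n>d_{n-1}$, and let $[a:b]=[d_{n-1}+1:d_n]$. Every symbol with $t_{\sigma,j}>0$ for some $j\in[a:b]$ has $b_\sigma\ge b$. By (10), $p_{b,j}=\gamma^*k^{j-b}$ for these $j$. Lemma 1(a) then gives (7), that is,
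$$k^{d_n}\le\psi(k^{d_{n-1}+1}).\tag{14}$$
This also holds when $d_n=d_{n-1}$.

We next bound $c_n$. Let $a=a_{(n)}=c_{n-1}+1$. Every symbol with $f_{\sigma,j}>0$ for some $a<j\le c_n$ is crossing or has $a_\sigma\le a$. Hence (11) at $i=a$ gives
$$k^{c_n}-k^a\le\rho u_a+(1-q)W,$$
which is also true when $c_n\le a$. If $W=0$, this reads $k^{c_n}\le\phi(k^a)$. Otherwise, multiplying by $q$ and using (12),
$$k^{c_n-1}\le(1-\rho\tau)k^{a-1}+q(2-q)\rho\le\phi(k^{a-1}).$$
In both cases,
$$k^{c_n-\eta}\le\phi(k^{c_{n-1}-\eta+1}).\tag{15}$$

Finally, we compare with (8). We may assume $L<N$, so that $g_n<h$ for $n\le L$. The function $\phi(x)-x$ is decreasing, and $\psi(x)-x$ is increasing or infinite. Therefore, the steps of (8) at which $\psi\le\phi$ form an initial segment, possibly empty.

On that segment, induction with (14) gives $c_n\le d_n\le g_n$. After it, induction with (15) gives $c_n-\eta\le g_n$. Thus $h=c_L\le g_L+\eta$. This forces $\eta=1$ and $g_L=h-1$, so $N=L+1$, and (13) follows.

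**Proof of statement 2.** The mirror image of (13) bounds the number of right symbols. For even $M$, we obtain at least $2N$ symbols. For odd $M$ with no crossing symbol, the central symbol raises this to $2N+1$. For odd $M$ with a crossing symbol, we obtain at least $2(N-1)+1+1=2N$.

**Proof of statement 3.** In our construction, the columns of $\mathbf{ET}$ within a block are proportional, so there are at most $\nu$ classes.

Conversely, take $\mathbf P\in\mathcal P_{\rm opt}$, and form $\mathbf E$ by summing each class. Then $\mathbf E$ is private, and $\mathbf P=\mathbf{ET}$ for a stochastic $\mathbf T$ whose rows have disjoint supports. Hence $f_{\sigma,a_\sigma}=1$ for every $\sigma$. A crossing symbol would give $W\ge k$, contradicting (12). The preceding count then gives at least $\nu$ classes. ∎

**Corollary 1.** Let $\delta=0$.

1. If $\epsilon\le2/M^2$, then $s^*\le4$, and $s^*\le3$ for odd $M$.
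2. If $M\to\infty$ and $\epsilon M\to2c\in(0,\infty)$, then $s^*\sim\dfrac{2\ln M}{-\ln(1-e^{-c})}$.
3. If $M\to\infty$ and $\epsilon=2\theta\ln M/M$ with fixed $\theta\in(0,1)$, then $s^*\sim2(1-\theta)M^\theta\ln M$.

*Proof.* See Appendix B. ∎

In the third regime, the trace bound is only $M\gamma^*\sim\theta\ln M$.

## V. Practical considerations

In the model of [5], the channel $\mathbf T$ is fixed and only the cascade has to be private. A channel of rank below $r^*$ strictly increases the worst-case error, whatever the encoder. Some channel of rank $r^*$ causes no loss, namely an optimizer of that rank. Thus $r^*$ is the least rank of a lossless channel. The next theorem shows that, under pure privacy, it is close to $s^*$.

**Theorem 2.** Let $\delta=0$. The following statements hold.

1. $N+1\le r^*\le s_0^*\le s^*\le\nu$. In particular, $r^*>s^*/2$.
2. We have
$$r^*\ge M-\frac2\epsilon\ln\frac2{1-e^{-\epsilon}}.$$
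If $\epsilon\ge\ln2$, every optimal mechanism is invertible.
3. If $M\ge4$ and $k(k-1+\tau)\le1$, then $r^*\le M-2$. For fixed $\epsilon<\ln\frac{1+\sqrt5}2$, this holds for all large $M$.
4. If $\epsilon\le1$ and $\epsilon M\ge2\ln(2/\epsilon)$, then
$$M-\frac2\epsilon\ln\frac1\epsilon-\frac3\epsilon\ \le\ r^*\le s^*\ \le\ M-\frac2\epsilon\ln\frac1\epsilon+\frac8\epsilon .$$

For comparison, the condition $\gamma^*>1/2$ of [5] covers all $M$ only when $\epsilon\ge\ln3$.

*Proof.* Let $\mathbf P\in\mathcal P_{\rm opt}$. Here $\gamma^*=\alpha$ and $\rho=1$. Lemma 1(b) and pure privacy give
$$p_{i,j}=kp_{i+1,j},\qquad j\le i\le h.\tag{16}$$

**Proof of statement 1.** Call a column a *pivot* if it is not in the span of the earlier columns. Column $1$ is a pivot. Suppose that none of the columns $a+1,\ldots,b$ is a pivot, where $1\le a<b\le h+1$. They lie in the span of columns $1,\ldots,a$, so they inherit the linear relations (16) for $i\in[a:h]$. Hence $p_{a,j}=\alpha k^{j-a}$ for $a<j\le b$. Lemma 1(c) at $i=a$ now gives
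$$k^b-k^a\le u_a.\tag{17}$$
Therefore, the pivots in $[1:h]$ are the left endpoints of a partition into admissible blocks, and there are at least $N$ of them.

Inequality (17) fails for $(a,b)=(h,h+1)$, since $u_h<1-q<k^{h+1}-k^h$. So column $h+1$ is also a pivot, and the rank is at least $N+1$. The upper bound is Theorem 1.

**Proof of statement 2.** By (16), for $i\in[1:h]$,
$$\mathbf w_i\triangleq\mathbf p_i-q\mathbf p_{i+1}=\alpha(1-q^2)\sum_{j\le i}q^{i-j}\mathbf i_j+\mathbf v_i,$$
where $\mathbf v_i$ is supported on the columns beyond $i$. It is nonnegative by privacy, and Lemma 1(c) gives $\|\mathbf v_i\|_1\le\beta_i<\alpha(1+q)q^i$. With $\mathbf w_0=\mathbf v_0=\mathbf 0$, the row space of $\mathbf P$ contains
$$\mathbf z_i\triangleq\mathbf w_i-q\mathbf w_{i-1}=\alpha(1-q^2)\mathbf i_i+\mathbf v_i-q\mathbf v_{i-1}.$$
Let $\tilde{\mathbf w}_i$, $\tilde{\mathbf v}_i$ and $\mathbf z_{M+1-i}$ be given by the mirrored definitions. For odd $M$, (16) and its mirror image give $p_{h+1,j}=\alpha q^{|h+1-j|}$, and we set
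$$\mathbf z_{h+1}\triangleq(1-q^2)\mathbf p_{h+1}-q\mathbf w_h-q\tilde{\mathbf w}_h=\alpha(1-q^2)\mathbf i_{h+1}-q\mathbf v_h-q\tilde{\mathbf v}_h .$$
Writing $\ell(i)\triangleq\min\{i,M+1-i\}$, we obtain for every $i\in[1:M]$
$$\|\mathbf z_i-\alpha(1-q^2)\mathbf i_i\|_1<2\alpha(1+q)q^{\ell(i)},\tag{18}$$
and the factor $2$ can be dropped when $\ell(i)=1$.

Consider the matrix with rows $\mathbf z_i$. By (18), its principal submatrix on $\{i:2q^{\ell(i)}\le1-q\}$ is strictly diagonally dominant, hence invertible [9]. At most $\frac2\epsilon\ln\frac2{1-q}$ indices are left out, which proves the bound. If $q\le1/2$, then $q\le1-q$ and $2q^2\le1-q$, so the whole matrix is strictly diagonally dominant.

**Proof of statement 3.** The hypothesis says that $[1:2]$ is admissible. Hence $N\le h-1$ and $\nu\le M-2$. The last claim follows since $\tau\to0$ as $M\to\infty$.

**Proof of statement 4.** The lower bound follows from statement 2, because $1-q\ge\epsilon/2$ and $2\ln4<3$.

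For the upper bound, the hypothesis gives $\tau\le\epsilon/2$ and $J\triangleq\lfloor\frac1\epsilon\ln\frac1\epsilon\rfloor\le h$. Let $a<a'\le J$ be consecutive left endpoints of greedy blocks. Then $[a:a']$ is not admissible, so $k^{a'}-k^a>1-\tau k^a\ge1/2$. Since $k^J\le1/\epsilon$, at most $1+2/\epsilon$ blocks start in $[1:J]$. Thus $N\le h-J+1+2/\epsilon$, and
$$\nu\le M-2J+2+\frac4\epsilon\le M-\frac2\epsilon\ln\frac1\epsilon+\frac8\epsilon .\qquad∎$$

**Corollary 2.** Let $\delta=0$ and $\epsilon=2\theta\ln M/M$, with $\theta>0$ fixed and $M\to\infty$. Each of $r^*$, $s_0^*$ and $s^*$ is

- $\Theta(M^\theta\ln M)$ if $\theta<1$;
- asymptotic to $M\ln\ln M/\ln M$ if $\theta=1$;
- asymptotic to $(1-1/\theta)M$ if $\theta>1$.

*Proof.* For $\theta<1$, combine Corollary 1 with statement 1 of Theorem 2. For $\theta\ge1$, apply statement 4, noting that $1/\epsilon=O(M/\ln M)$ and
$$\frac2\epsilon\ln\frac1\epsilon=\frac M\theta\Big(1-\frac{\ln(2\theta\ln M)}{\ln M}\Big).\qquad∎$$

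The link need not be noiseless. For $\delta=0$, the encoder of Theorem 1 has positive entries. Let $\mathbf C$ be the transition matrix of $\nu$-ary phase-shift keying (PSK) over a Gaussian channel. It tends to the identity as the signal-to-noise ratio grows, so $\mathbf{EC}^{-1}$ is stochastic beyond some finite ratio. Precoding with this matrix, as in [5, Section V], and decoding with $\mathbf T$ attains the optimum with $\nu$ constellation points.

## VI. Numerical results

Take $M=5$, $\epsilon=\ln1.1$ and $\delta=0$, the parameters of the singular example in [5]. The block $[1:2]$ is admissible, so $\nu=3$. With entries rounded to four decimals, the construction gives
$$\mathbf E=\frac1{5.41}\begin{bmatrix}2.541&1.0488&1.8202\\2.31&1.1332&1.9668\\2.1&1.21&2.1\\1.9668&1.1332&2.31\\1.8202&1.0488&2.541\end{bmatrix},\qquad 
\mathbf T=\frac1{21}\begin{bmatrix}10&11&0&0&0\\0&0&21&0&0\\0&0&0&11&10\end{bmatrix}.$$
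Every diagonal entry of $\mathbf{ET}$ equals $1.21/5.41=\gamma^*$.

Next take $M=8$ and $\delta=0$, for which [5] uses 8-PSK. The block containing $4$ is always a singleton. The block $[1:3]$ is admissible exactly when $k^5+k^4\le k^2+k+1$, i.e., when $\epsilon\le\epsilon_1\approx0.117$. Some block of length two is admissible exactly when $[1:2]$ is. This means $k^3\le k^2+1$, i.e., $\epsilon\le\epsilon_2\approx0.382$. Theorem 1 gives the following values.

| Privacy level | $0<\epsilon\le\epsilon_1$ | $\epsilon_1<\epsilon\le\epsilon_2$ | $\epsilon>\epsilon_2$ |
|---|---|---|---|
| $s^*$ | 4 | 6 | 8 |

## VII. Conclusion

We determined the smallest private alphabet that supports an optimal release of a count, exactly for even $M$ and to within one symbol for odd $M$. Under pure privacy, the same recursion governs the least rank of an optimal mechanism. Both quantities pass from sublinear to linear growth at $\epsilon=2\ln M/M$.

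Some questions about the rank remain open. Below the transition, our bounds on $r^*$ differ by a factor of two. The privacy level above which all optimizers are invertible for every $M$ is located only within $[\ln\frac{1+\sqrt5}{2},\ln2]$. For $\delta>0$, we have only $M\gamma^*\le r^*\le\nu$.

## Appendix A: Proof of Lemma 1

Let $S_i\triangleq\sum_{j\le i}p_{i,j}$. Optimality and privacy give $S_1\ge\gamma^*$ and
$$S_{i+1}=p_{i+1,i+1}+\sum_{j\le i}p_{i+1,j}\ge\gamma^*+q(S_i-\delta).$$
By (2), $S_i\ge F_i$. In row $m=h+1$, the entries to the left of the diagonal therefore sum to at least $q(F_{m-1}-\delta)$. By the mirrored argument, those to the right sum to at least $q(F_{M-m}-\delta)$.

The row sums to one, so (3) forces equality in every inequality used. Hence all diagonal entries equal $\gamma^*$, and for $i\in[1:h]$,
$$Q_i(\mathcal L_i)=F_i=kQ_{i+1}(\mathcal L_i)+\delta,\tag{19}$$
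where $\mathcal L_i$ is the set of columns with label at most $i$. This proves (a).

If a column violated (b), removing it from $\mathcal L_i$ or adding it to $\mathcal L_i$ would turn (19) into a violation of privacy.

For (c), let $D(\mathcal U)\triangleq Q_i(\mathcal U)-qQ_{i+1}(\mathcal U)$. Equations (19) and (4) give $D(\mathcal L_i^c)=\beta_i-q\delta$. Privacy gives $D(\mathcal L_i^c\setminus\mathcal U)\ge-q\delta$. Subtracting yields $D(\mathcal U)\le\beta_i$. ∎

## Appendix B: Proof of Corollary 1

For $\delta=0$, multiplying (5) by $\tau$ shows that $[a:b]$ is admissible exactly when
$$u_b\ge(1-\tau)u_a.\tag{20}$$

For statement 1, the case $M=2$ is trivial, so let $M\ge3$. Put $y\triangleq\frac{1-q}{1+q}\le\epsilon/2$. Since $\alpha\ge1/M$, (1) gives $u_1\le1-\tau\le My$. Hence $(1-\tau)u_1\le M^2y^2\le y$. For $b=\lceil M/2\rceil-1$, we have $u_b=y$ if $M$ is odd, and $u_b=1-q\ge y$ if $M$ is even. So $[1:b]$ is admissible. This gives $N=1$ for odd $M$, and $N\le2$ for even $M$.

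For statements 2 and 3, let $\lambda\triangleq-\ln(1-\tau)$. For $x\in[1:h-2]$, let $\Lambda_x\triangleq\ln(u_1/u_{h-x})$. The bounds on $\tau$ give
$$1-q^x\le u_{h-x}\le1-q^{x+1}.\tag{21}$$
By (20), $\ln u_i$ drops by at most $\lambda$ within a block. It drops by more than $\lambda$ between the left endpoints of consecutive greedy blocks. For $2\le i\le h-x$, a single step satisfies
$$\ln\frac{u_{i-1}}{u_i}\le\frac{(1-q)\tau k^i}{u_i}\le\frac{(1-q)q^x}{1-q^x}\le\frac1x .$$
Counting the blocks that start in $[1:h-x]$, and allowing at most $x$ others, we obtain
$$\frac{\Lambda_x}{\lambda+1/x}\le N\le\frac{\Lambda_x}{\lambda}+x+1.\tag{22}$$

In both regimes $\epsilon\to0$, so $\tau\sim e^{-\epsilon M/2}$, and $u_1$ stays bounded away from zero. Thus $\lambda\to-\ln(1-e^{-c})$ in statement 2, and $\lambda\sim M^{-\theta}$ in statement 3.

Choose $x=\lceil\sqrt{\ln M}/\lambda\rceil$. Then $x\to\infty$, $x=o(M)$ and $\epsilon x\to0$. By (21), $u_{h-x}\sim\epsilon x$, and so
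$$\Lambda_x=\ln(\lambda/\epsilon)+O(\ln\ln M).$$
This is asymptotic to $\ln M$ in statement 2, and to $(1-\theta)\ln M$ in statement 3. Since $1/x=o(\lambda)$ and $x=o(\Lambda_x/\lambda)$, (22) gives $N\sim\Lambda_x/\lambda$. Finally, $s^*\sim2N$ by Theorem 1. ∎
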